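# Charging Shuffled DP-SGD for What It Releases: A Sharp Asymptotic Privacy Filter for Large Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Worst-case accounting charges shuffled DP-SGD much more than Poisson subsampling. We ask how much of this surcharge can be waived by looking at the output. Our privacy filter leaves the sampler and the noise unchanged. It charges each step according to its noise multiplier σ and the debiased norm ρ of its released batch mean, and it halts when a budget is spent. The guarantee covers every dataset and dimension under zero-out adjacency. Queries, noise multipliers and batch sizes may all be chosen adaptively within an epoch. The result is asymptotic: the batch size and the number of batches per epoch tend to infinity, with fresh permutations, comparable batch sizes and σ in a fixed compact range. In this limit we determine exactly which continuous, monotone charges give Gaussian differential privacy. At ρ = 1 the threshold is the constant of the pair of Chua et al. At ρ = 0 and σ ≥ 2/π it exceeds the Poisson constant by a factor between $1+8e^{-\pi^2\sigma^2}$ and $\exp(7e^{-\pi^2\sigma^2/4})$. For σ = 1.5, the limiting Gaussian privacy parameter thus falls from 2.16 to at most 1.014 times the Poisson value.

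## I. INTRODUCTION

In shuffled training, the differing item takes a place that a common item would otherwise fill. Chua et al. [2], [3] exploit this by giving every common item the clipped gradient −1 and the differing item the gradient +1. The absent −1 marks the batch. The certified accountant of [1] brackets the worst case from both sides and places it well above the Poisson value.

This attack is conspicuous, since every released batch mean has norm close to the clipping bound. A worst-case accountant pays for it even on a run where nothing of the kind appears. We study accountants that read the releases and assume nothing about the data.

In the Gaussian limit [4], [5], a Poisson step with sampling rate $q$ costs $q^2(e^{1/\sigma^2}-1)$, and a total cost of $\mu^2$ gives $\mu$-Gaussian differential privacy ($\mu$-GDP). Our filter estimates the norm $\rho$ of the batch mean from the noisy release and charges $q^2c(\sigma,\rho)$. Put

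$$
\chi_0(\sigma,\rho)=e^{(1+\rho)^2/\sigma^2}-2e^{\rho(1+\rho)/\sigma^2}+e^{\rho^2/\sigma^2}. \tag{1}
$$

This is the Poisson constant at $\rho=0$ and the first-order constant of the attack above at $\rho=1$. For $\sigma\ge2/\pi$ we prove that one may take

$$
c(\sigma,\rho)=\exp\bigl(7e^{-\pi^2\sigma^2/4}\bigr)\,\chi_0(\sigma,\rho). \tag{2}
$$

The halted transcript then satisfies $(1+o(1))\mu$-GDP, up to an additive term in $\delta$ smaller than every power of $1/T$. Here $T$ is the number of batches per epoch. Both $T$ and the batch size tend to infinity, at arbitrary relative rates, while the noise range stays fixed. The budget may cover anything from a constant fraction of an epoch to order $T$ epochs.

We also prove a converse. A continuous, monotone charge has this property if and only if it majorizes a variational constant $\chi^*$. The Poisson constant itself is too small even at $\rho=0$. If half of the common gradients are $+e_1$ and half are $-e_1$, the mean vanishes, but the parity of a batch sum still reveals a missing item. The last step of our argument bounds every such arithmetic leak, in every dimension.

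Section III states the model and the results. Section IV linearizes the likelihood ratio of an epoch by exchanging items between batches. Section V turns the linearization into a filter. Section VI bounds $\chi^*$ and proves the converse.

## II. RELATED WORK AND CONTRIBUTION

The starting point is [1], which builds on the clone reduction of Feldman, McMillan and Talwar [6]. It treats adaptive queries with a fixed noise multiplier and batch size, and its bound does not depend on the output. Lemma 6 below is a counterpart of its null-clone inequality. Our clones exist only modulo differences of gradients, but their probability approaches one as the noise grows.

For a fixed local randomizer, Takagi and Liew [7] describe amplification through variance constants such as (1). Shvets [8] derives Gaussian limits that account for the fixed composition of a shuffled dataset. Another line of work obtains stronger amplification by changing the sampler, through random allocation [9], [10] or dummy items [11].

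Rogers et al. [12] introduced privacy filters. Rényi and Gaussian filters appear in [13], [14], and approximate filters for tradeoff functions in [15]. They compose conditional guarantees for single steps. Within a shuffled epoch the steps share one permutation, so an amplified step guarantee does not hold at every history. Output-dependent accounting is studied in [16], [17]. We know of no earlier filter that retains amplification by shuffling while using released norms.

Several tools are borrowed. Swapping the differing item with a random one goes back to Erlingsson et al. [18], and antisymmetric functions of a swap are the basic device of Stein's exchangeable pairs. Reflection coupling is due to Lindvall and Rogers [19]. Conforti [20] applies it to Hamilton–Jacobi–Bellman equations.

## III. MODEL AND MAIN GUARANTEE

Fix $0<\sigma_-\le\sigma_+$ and $\kappa\ge1$. There are $n$ items, $b$ is a positive integer, and $T=n/b$. Each epoch uses a fresh, hidden, uniform permutation. At step $t$ a measurable analyst uses all earlier releases to choose:

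- a batch size $b_t\in[b,\kappa b]$, such that the sizes in each epoch add up to $n$;
- a noise multiplier $\sigma_t\in[\sigma_-,\sigma_+]$;
- a query $\psi_t$ into the unit ball of $\mathbb R^d$, with $\psi_t(\bot)=0$.

The batch $B_t$ consists of the next $b_t$ indices. Put $q_t=b_t/n$. The release is

$$
Y_t=\sum_{i\in B_t}\psi_t(x_i)+\sigma_tZ_t,\qquad Z_t\sim N(0,I_d).
$$

The neighboring dataset has $\bot$ in place of $x_{i_*}$. We condition on the analyst's coins. The case $\kappa=1$, $\sigma_-=\sigma_+$ is the model of [1].

The filter computes

$$
\hat\rho_t=\min\Bigl\{1,\ \frac1{b_t}\bigl(\|Y_t\|^2-\sigma_t^2d+\sigma_t^2\sqrt{d\,b_t}\bigr)_+^{1/2}\Bigr\}. \tag{3}
$$

The last term is a safety margin. When $d=o(b^3)$, (3) consistently estimates the norm of the noiseless batch mean. The privacy guarantee needs no condition on $d$.

A *charge* is a continuous function $c:[\sigma_-,\sigma_+]\times[0,1]\to(0,\infty)$ that is nondecreasing in its second argument. The filter with budget $\mu$ halts after the first step $t$ at which

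$$
\sum_{s\le t}q_s^2\,c(\sigma_s,\hat\rho_s)>\mu^2 .
$$

Let $P$ and $Q$ be the laws of the halted transcript with the real and the null item. Write $H_\varepsilon(P,Q)=\sup_A\{P(A)-e^\varepsilon Q(A)\}$, and let $G_\mu(\varepsilon)=H_\varepsilon(N(\mu,1),N(0,1))$.

Call a charge *valid* if for all $\eta,C>0$ there is an $N$ with the following property. Whenever $b,T\ge N$ and $1/(\kappa T)\le\mu^2\le\kappa$,

$$
\max\{H_\varepsilon(P,Q),H_\varepsilon(Q,P)\}\le G_{(1+\eta)\mu}(\varepsilon)+T^{-C} \tag{4}
$$

for every $\varepsilon\ge0$, dimension, analyst and neighboring pair.

A *configuration at level $\rho$* consists of the following objects, in any finite dimension:

- a finite subset $S$ of the unit ball whose convex hull contains a point of norm at most $\rho$;
- a vector $a$ in the unit ball;
- a function $\varphi$ with $0<\operatorname{Var}\varphi(\sigma Z)<\infty$ such that $\varphi(\cdot+\psi-\psi')-\varphi$ is almost everywhere constant for all $\psi,\psi'\in S$.

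With $f(x)=\mathbb E\varphi(x+\sigma Z)$, define

$$
\chi^*(\sigma,\rho)=\sup\frac{\bigl(f(a-\psi)-f(-\psi)\bigr)^2}{\operatorname{Var}\varphi(\sigma Z)}, \tag{5}
$$

where the supremum is over configurations at level $\rho$. The numerator does not depend on the choice of $\psi\in S$. The condition on $\varphi$ makes the sampling noise cancel when $\varphi$ is summed over an epoch whose common gradients lie in $S$.

**Theorem 1 (The valid charges).** *A charge $c$ is valid if and only if $c\ge\chi^*$ on its domain.*

**Theorem 2 (Size of the threshold).** *For all $\sigma>0$ and $\rho\in[0,1]$,*

$$
\chi_0(\sigma,\rho)\le\chi^*(\sigma,\rho)\le e^{(1-\rho^2)/\sigma^2}\chi_0(\sigma,\rho),
$$

$$
\chi^*(\sigma,0)\ge\bigl(1+8e^{-\pi^2\sigma^2}\bigr)\bigl(e^{1/\sigma^2}-1\bigr).
$$

*If $\sigma\ge2/\pi$, then also $\chi^*(\sigma,\rho)\le\exp(7e^{-\pi^2\sigma^2/4})\,\chi_0(\sigma,\rho)$.*

In particular, (2) is valid when $\sigma_-\ge2/\pi$.

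The theorems also say something about a run of fixed length that was never filtered. Fix $\mu$ in advance, and let $\mathcal A$ be the event that the total charge is at most $\mu^2$. The filtered and unfiltered runs agree on $\mathcal A$. Hence the inequalities in (4) hold for the unfiltered run on all events contained in $\mathcal A$.

## IV. EXCHANGING ITEMS BETWEEN BATCHES

In this section and the next, fix a charge $c\ge\chi^*$ and $\eta\in(0,1)$. The letter $K$ denotes constants that depend only on $c,\kappa,\sigma_\pm,\eta$ and a moment order $p\ge2$. Expectations refer to the null dataset.

After the filter halts, continue the run with the analyst's batch sizes and the zero query. These *padded* steps are free of charge. The other steps are *active*.

Let $\psi_{t,i}$ be the query value of item $i$ in the null dataset, so that $\psi_{t,i_*}=0$, and let $a_t=\psi_t(x_{i_*})$. Let $I_t$ be the set of items not yet read in the current epoch before step $t$. Let $\mathcal F_t$ be generated by the releases and the batches up to step $t$. Define

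$$
X_x(z)=\exp\bigl(\langle x,z\rangle/\sigma-\|x\|^2/(2\sigma^2)\bigr),
$$

and write $X_{t,x}$ for its value at $\sigma_t,Z_t$. It has mean one, and its moments are bounded for bounded $x$.

We repeatedly use the following consequence of Rosenthal's inequality [21, Thm. 2.12]. If martingale differences $\xi_t$ have conditional $L^p$ norms at most $k_t$, with $k_t$ predictable, then

$$
\Bigl\|\sum_t\xi_t\Bigr\|_p\le K\Bigl\|\Bigl(\sum_tk_t^2\Bigr)^{1/2}\Bigr\|_p. \tag{6}
$$

### A. Choosing the exchanges

The first lemma is a dual form of (5), uniform in the dimension. Write $[x]$ for the unit point mass at $x$. Appendix A gives the proof.

**Lemma 3 (Bounded exchanges).** *For each $\eta'>0$ there is a $K_0$ with the following property. Let $\sigma\in[\sigma_-,\sigma_+]$, let $a$ and a finite family $(\psi_j)_{j\in I}$ lie in the unit ball of any $\mathbb R^d$, and let $m$ be the mean of the family. Then there are finitely supported signed measures $\alpha_{ji}=-\alpha_{ij}$ on the unit ball, with total mass zero and total variation at most $K_0$, such that*

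$$
w_{ji}=\int X_{x-\psi_j}\,\bigl([a]-[0]+\alpha_{ji}\bigr)(dx),\qquad \bar w=\frac1{|I|^2}\sum_{j,i\in I}w_{ji}
$$

*satisfy $\mathbb E\,\bar w(Z)^2<c(\sigma,\|m\|)+\eta'$.*

At an active step, apply the lemma to $\sigma_t$, $a_t$ and $(\psi_{t,j})_{j\in I_t}$, with $\eta'=\tfrac12\eta\min c$. The inequality is strict, so the measures can be taken from a countable family. Choosing the first that works makes $\alpha_{t,ji}$ a measurable function of $I_t$ and the earlier releases alone. At padded steps take $\alpha_{t,ji}=0$.

If $t$ is not the last step of its epoch, put $n_t=|I_{t+1}|\ge b$ and

$$
W_t=\frac1{b_tn_t}\sum_{j\in B_t}\ \sum_{i\in I_{t+1}}w_{t,ji}(Z_t).
$$

At the last step put $W_t=0$. Then $\mathbb E[W_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|W_t|^p\mid\mathcal F_{t-1}]\le K$. At padded steps $W_t=0$.

### B. The conditional linearization

**Lemma 4 (Linearization).** *Condition on any history at the start of an epoch. The likelihood ratio $L$ of that epoch's releases $Y$ satisfies*

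$$
L=\mathbb E\Bigl[1+\sum_tq_tW_t+R\Bigm|Y\Bigr],\qquad \|R\|_p\le \frac{K\sqrt{1+\log T}}{T},
$$

*where the sum runs over the epoch.*

*Proof.* Fixing $Y=y$ fixes all queries, noise multipliers and batch boundaries. Let $\mathsf p(\pi,y)$ be the joint density of the permutation and the releases. If items $j$ and $i$ lie in different batches $t$ and $s$, then

$$
\mathsf p(\pi,y)\,X_{t,x-\psi_{t,j}}\,X_{s,x'-\psi_{s,i}} \tag{7}
$$

is the density obtained by overwriting their contributions with $x$ and $x'$. It is therefore unchanged when $j$ and $i$ trade places, both in $\pi$ and in the formula.

*Moving the null item.* Let $J$ be the batch containing $i_*$ and put $D=X_{J,a_J}-1$. Then $L-1=\mathbb E[D\mid Y]$. Define

$$
v_t=\frac1{b_t}\sum_{j\in B_t}X_{t,-\psi_{t,j}},\qquad
U_t=\frac1{b_t}\sum_{j\in B_t}\bigl(X_{t,a_t-\psi_{t,j}}-X_{t,-\psi_{t,j}}\bigr),
$$

$$
\bar v=\sum_{t\ne J}q_tv_t,\qquad \omega_t=2-\bar v+q_tv_t .
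$$

For $t\ne J$, the weight $\omega_t$ involves neither batch $t$ nor batch $J$. Transposing $i_*$ with an item of $B_t$ therefore preserves it. Apply (7) with $i=i_*$, $x=0$ and $x'\in\{a_J,0\}$, and sum over $\pi$ and $j\notin B_J$. This gives

$$
\mathbb E\Bigl[D\sum_{t\ne J}q_tv_t\omega_t\Bigm|Y\Bigr]=\mathbb E\Bigl[\sum_{t\ne J}q_tU_t\omega_t\Bigm|Y\Bigr].
$$

Hence $L-1=\mathbb E[\sum_tq_tU_t+R_1\mid Y]$, where

$$
R_1=-q_JU_J+(1-\bar v)\sum_{t\ne J}q_tU_t+\sum_{t\ne J}q_t^2U_tv_t+D\Bigl((1-\bar v)^2-\sum_{t\ne J}q_t^2v_t^2\Bigr).
$$

Given $\pi$, the batch $B_t$ and the event $\{J=t\}$ are predictable from the earlier noise. The variables $U_t$ and $v_t-1$ are then martingale differences with bounded conditional moments. There are at most $T$ steps, $q_t\le\kappa/T$, and

$$
1-\bar v=q_J-\sum_{t\ne J}q_t(v_t-1).
$$

By (6), both $1-\bar v$ and $\sum_{t\ne J}q_tU_t$ have $L^p$ norm at most $K/\sqrt T$. Hölder's inequality gives $\|R_1\|_p\le K/T$.

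*Exchanging common items.* Let $s(i)$ be the batch containing item $i$. For $t<s(i)$ put

$$
A_{t,i}=\frac1{b_t}\sum_{j\in B_t}\int X_{t,x-\psi_{t,j}}\,\alpha_{t,ji}(dx),\qquad
\Gamma_i=\sum_{t<s(i)}\frac{q_t}{n_t}A_{t,i}.
$$

Swapping a position in batch $t$ with a position in a later batch preserves $I_t$. It turns $\alpha_{t,ji}$ into $\alpha_{t,ij}=-\alpha_{t,ji}$. By (7) with $x'=0$, the corresponding terms cancel in the sum over $\pi$, so

$$
\mathbb E\Bigl[\sum_i\Gamma_i+R_2\Bigm|Y\Bigr]=0,\qquad R_2=\sum_i\Gamma_i\bigl(X_{s(i),-\psi_{s(i),i}}-1\bigr).
$$

To bound $R_2$, condition on $\pi$. Each $A_{t,i}$ is a martingale difference because $\alpha_{t,ji}$ has total mass zero. If $i$ occupies position $l$, the numbers $n_t$ with $t<s(i)$ are at least $r_l=\max\{b,n-l+1\}$ and are spaced at least $b$ apart. Thus $\sum_{t<s(i)}n_t^{-2}\le2/(br_l)$, and (6) gives $\|\Gamma_i\|_p^2\le K/(T^2br_l)$.

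Now group $R_2$ by the batch $s(i)$. The variable $\Gamma_i$ is known before that step, so (6) applies with $k_s=K\sum_{i\in B_s}|\Gamma_i|$. By the Cauchy–Schwarz and Minkowski inequalities,

$$
\|R_2\|_p^2\le Kb\sum_i\|\Gamma_i\|_p^2\le\frac K{T^2}\sum_{l=1}^n\frac1{r_l}\le\frac{K(1+\log T)}{T^2}.
$$

Finally, $\sum_tq_tU_t+\sum_i\Gamma_i$ equals $\sum_tq_tW_t$ plus the term $q_tU_t$ of the last step. That term has $L^p$ norm at most $K/T$. ∎

### C. Reading the variance off the release

**Lemma 5 (The charge covers the variance).** *For all sufficiently large $b$, every active step satisfies*

$$
\mathbb E[W_t^2\mid\mathcal F_{t-1}]\le(1+\eta)\,\mathbb E[c(\sigma_t,\hat\rho_t)\mid\mathcal F_{t-1}].
$$

*Proof.* We may assume that $t$ is not the last step of its epoch. Condition on $\mathcal F_{t-1}$, so that $B_t$ is a uniform subset of $I_t$ of size $b_t$. Let $m_t$ be the mean of $\psi_{t,j}$ over $I_t$.

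Draw $b$ disjoint pairs $(j_r,i_r)$ uniformly from $B_t\times I_{t+1}$. Given $B_t$, the average of the functions $w_{t,j_ri_r}$ has expectation $W_t$, viewed as a function of $Z_t$. Without conditioning on $B_t$, the pairs form a uniform ordered sample of $2b$ items from $I_t$. Any two pairs are therefore within total variation $6/|I_t|\le3/b$ of four independent uniform draws.

Expanding the square and using Jensen's inequality gives $\mathbb E(W_t-\bar w_t(Z_t))^2\le K/b$. By Lemma 3,

$$
\mathbb EW_t^2\le c(\sigma_t,\|m_t\|)+\eta'+K/\sqrt b .
$$

Let $M=\sum_{j\in B_t}\psi_{t,j}$. Then $\mathbb E\|M/b_t-m_t\|^2\le1/b$, and

$$
\|Y_t\|^2-\sigma_t^2d=\|M\|^2+2\sigma_t\langle M,Z_t\rangle+\sigma_t^2(\|Z_t\|^2-d).
$$

After division by $b_t^2$, the middle term has $L^2$ norm at most $2\sigma_+/b$. By Chebyshev's inequality, the margin in (3) covers the last term except with probability $2/b$. Thus $(\|m_t\|-\hat\rho_t)_+\to0$ in probability as $b\to\infty$, uniformly in all other parameters.

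Monotonicity and uniform continuity of $c$ now give $\mathbb Ec(\sigma_t,\hat\rho_t)\ge c(\sigma_t,\|m_t\|)-o(1)$. The choice of $\eta'$ finishes the proof. ∎

## V. A FILTER THAT COMPOSES

Lemma 4 expresses an epoch as a sum. We replace the sum by a product over steps and embed that product in a geometric Brownian motion. The charges then control the elapsed Brownian time.

*Proof of sufficiency in Theorem 1.* Call a quantity *negligible* if it is uniformly $O(T^{-C})$ for every $C$. Let $h_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$. Write $P\sim_\mu Q$ if

$$
P(A)\le h_\mu(Q(A))+\iota,\qquad Q(A)\le h_\mu(P(A))+\iota
$$

for all events $A$ and a negligible $\iota$.

The function $h_\mu$ is subadditive, $h_\mu(x)\le e^{\mu^2/2}\sqrt x$, and $h_\mu\circ h_{\mu'}=h_{\mu+\mu'}$. Bounded parameters therefore add along a chain of these relations. Since $G_\mu(\varepsilon)=\sup_x\{h_\mu(x)-e^\varepsilon x\}$, it suffices to prove $P\sim_{(1+O(\eta))\mu}Q$ for the padded transcripts.

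An active step costs at least $(\min c)/T^2$, and a complete active epoch costs at least $(\min c)/T$. There are thus at most $K\mu^2T^2$ active steps. We pad the run to a fixed number $E\le K\mu^2T$ of epochs.

*From a sum to a product.* Let $W_t'$ be $W_t\mathbf 1\{|W_t|\le T^{1/10}\}$ minus its conditional mean given $\mathcal F_{t-1}$. This does not increase the conditional variance, and $\|W_t-W_t'\|_p\le K/T$. Put $\xi_t=q_tW_t'$, so that $|\xi_t|\le\gamma:=2\kappa T^{-9/10}$.

Within one epoch let $\Pi_t=\prod_{s\le t}(1+\xi_s)$, with final value $\Pi$. Its moments are bounded, because $\mathbb E[(1+\xi_t)^p\mid\mathcal F_{t-1}]\le1+K/T^2$. We have

$$
\Pi_t-1=\sum_{s\le t}\Pi_{s-1}\xi_s,\qquad \Pi-1-\sum_s\xi_s=\sum_s(\Pi_{s-1}-1)\xi_s .
$$

By (6), these have $L^p$ norms at most $K/\sqrt T$ and $K/T$. Put $L'=\mathbb E[\Pi\mid Y]$. Lemma 4 gives

$$
\|L'-1\|_p\le K/\sqrt T,\qquad \|L-L'\|_p\le K\sqrt{1+\log T}/T .
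$$

Since $p$ is arbitrary, the event $\mathcal G=\{L'\ge\frac12,\ |L-L'|\le T^{-9/10}\}$ fails with negligible probability. Normalize $L\mathbf 1_{\mathcal G}+L'\mathbf 1_{\mathcal G^c}$ to a density $L''$. Then $\mathbb E|L-L''|$ is negligible, and $|\log(L''/L')|\le3T^{-9/10}$ for large $T$.

These bounds hold at every incoming history. Let $P'$ and $P''$ be the transcript laws with epoch densities $L'$ and $L''$. Coupling epoch by epoch gives $P\sim_0P''$.

A pair whose log-likelihood ratio is bounded in absolute value by $\lambda$ is $2\Phi^{-1}(e^\lambda/(1+e^\lambda))$-GDP. For small $\lambda$ this parameter is at most $2\lambda$. GDP parameters add in squares under adaptive composition [4]. Thus $(P'',P')$ is GDP with parameter $6T^{-9/10}\sqrt E\le K\mu T^{-2/5}$, and $P''\sim_{\eta\mu}P'$.

*From the product to a Gaussian.* Each epoch's factors depend on earlier epochs only through the releases. Hence $P'$ is the law of the releases after tilting the whole null process by $\prod_t(1+\xi_t)$.

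Let $\mathcal E_s=e^{\beta_s-s/2}$ for a Brownian motion $\beta$. We use the Skorokhod construction. Given the past, the law of $1+\xi_t$ is a mixture of mean-one laws on at most two points of $[1-\gamma,1+\gamma]$. Draw one of them, and run $\mathcal E$ until its ratio to the current value reaches one of those points. Then draw the remaining variables of step $t$ from their conditional law given $\xi_t$.

This produces a copy of the null process and durations $\tau_t$. Their sum $\tau$ is a stopping time with $\mathcal E_\tau=\prod_t(1+\xi_t)$. Padded steps take no time. For an active step and large $T$, optional stopping and Lemma 5 give

$$
\begin{aligned}
\mathbb E[\tau_t\mid\text{past}]&=-2\,\mathbb E[\log(1+\xi_t)\mid\text{past}]\\
&\le(1+\eta)^2\,\mathbb E[q_t^2c(\sigma_t,\hat\rho_t)\mid\text{past}].
\end{aligned}
$$

The duration is an exit time from an interval of length $O(\gamma)$, so its conditional $L^p$ norm is at most $K\gamma^2$.

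Apply (6) to the centered versions of $\tau_t-(1+\eta)^2q_t^2c(\sigma_t,\hat\rho_t)$ over the active steps. Their sum has $L^p$ norm at most $K\mu T\gamma^2\le K\mu^2T^{-3/10}$. The total charge is at most $\mu^2+K/T^2$. With $v=(1+\eta)^3\mu^2$, it follows that $\Pr(\tau>v)$ is negligible.

The likelihood ratio $\mathcal E_{\tau\wedge v}$ is a conditional expectation of $\mathcal E_v$, so it defines a $\sqrt v$-GDP pair. Moreover,

$$
\mathbb E|\mathcal E_\tau-\mathcal E_{\tau\wedge v}|\le2\,\mathbb E[\mathcal E_v\mathbf 1\{\tau>v\}]\le2e^{v/2}\Pr(\tau>v)^{1/2}.
$$

Hence $P'\sim_{\sqrt v}Q$. Chaining the three relations completes the proof. ∎

## VI. COMPARISON WITH POISSON ACCOUNTING

### A. Clones modulo gradient differences

For $u\ge0$ write $u_s(x)=\mathbb Eu(x+\sqrt sZ)$.

**Lemma 6 (Periodic clone inequality).** *Let $S$ be a finite subset of the unit ball, and let $u\ge0$ be invariant under translation by every difference of two points of $S$. For $\psi\in S$, $m\in\operatorname{conv}S$ and every $x$,*

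$$
u_s(x+m)\le e^{(1-\|m\|^2)/(2s)}\,u_s(x+\psi). \tag{8}
$$

*If $s\ge2/\pi^2$, then also*

$$
u_s(x+m)\le\exp\bigl(7e^{-\pi^2s/2}\bigr)\,u_s(x+\psi). \tag{9}
$$

*Proof.* Write $m=\sum_{\psi}p_\psi\psi$ as a convex combination, and let $g$ be the density of $N(0,sI)$. Jensen's inequality gives

$$
\sum_\psi p_\psi\,g(y-\psi)\ge g(y-m)\exp\Bigl(-\frac1{2s}\sum_\psi p_\psi\|\psi-m\|^2\Bigr).
$$

The last sum is at most $1-\|m\|^2$, and $u_s(x+\psi)$ does not depend on $\psi$. This proves (8).

For (9), truncation and the addition of a small constant let us assume that $u$ is bounded above and bounded away from zero. Put $s_0=2/\pi^2$, $r=s-s_0$ and $F_t=\log u_{s-t}$ for $0\le t\le r$. The function $F$ has bounded derivatives and satisfies $\partial_tF+\frac12\Delta F+\frac12\|\nabla F\|^2=0$.

Let $\beta$ be a standard Brownian motion in $\mathbb R^d$, and define

$$
\begin{aligned}
dV_t&=\nabla F_t(V_t)\,dt+d\beta_t,& V_0&=x+m,\\
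dV'_t&=\nabla F_t(V_t)\,dt+(I-2e_te_t^{\top})\,d\beta_t,& V'_0&=x .
\end{aligned}
$$

The difference $D_t=V_t-V'_t$ starts at $m$ and satisfies $dD_t=2e_t\langle e_t,d\beta_t\rangle$.

While $D_t$ lies in the relative interior of a face of $\operatorname{conv}S$ of positive dimension, let $e_t$ be a fixed unit vector parallel to that face. The dimension drops whenever $D_t$ reaches the boundary of the face. At the time $\zeta$ when $D_t$ reaches a vertex, set $e_t=0$ from then on.

By Itô's formula, $F_t(V_t)-F_t(V'_t+\psi)$ has drift $\frac12\|\nabla F_t(V_t)-\nabla F_t(V'_t+\psi)\|^2\ge0$. It vanishes after $\zeta$ by the invariance of $u$. Applying (8) with variance $s_0$ at time $r$ gives

$$
\log\frac{u_s(x+m)}{u_s(x+\psi)}\le\frac1{2s_0}\,\mathbb E\bigl[(1-\|D_r\|^2)\mathbf 1\{\zeta>r\}\bigr]. \tag{10}
$$

We compare the right side with one dimension. Let $w(t,y)$ solve $w_t=2w_{yy}$ on $[-1,1]$, with $w(0,y)=1-y^2$ and zero boundary values. Then $-w_{yy}/2$ is the probability that a Brownian motion of variance rate 4, started at $y$, stays in the interval until time $t$. This probability decreases in $|y|$. Since $w_y(t,0)=0$, we get $w_y/y\le w_{yy}$ for $y>0$.

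Consequently, the second derivative of $w(t,\|\cdot\|)$ in any unit direction is at most $w_{yy}$. The process $w(r-t,\|D_t\|)$, stopped at $\zeta$, is therefore a nonnegative supermartingale. The expectation in (10) is at most

$$
w(r,\|m\|)\le w(r,0)=\frac{32}{\pi^3}\sum_{k\ge0}\frac{(-1)^ke^{-(2k+1)^2\pi^2r/2}}{(2k+1)^3}\le\frac{32}{\pi^3}e^{-\pi^2r/2}.
$$

So (10) is at most $(8e/\pi)e^{-\pi^2s/2}$, and $8e/\pi<7$. ∎

### B. Bounding the threshold

*Proof of Theorem 2.* Take a configuration, a point $\psi\in S$ and a point $m\in\operatorname{conv}S$ with $\|m\|\le\rho$. With $N'\sim N(0,\sigma^2I/2)$, set

$$
u(y)=\tfrac12\,\mathbb E\bigl(\varphi(y+N')-\varphi(y-N')\bigr)^2 .
$$

The constant increments of $\varphi$ cancel, so Lemma 6 applies to $u$. Also $u_{\sigma^2/2}(x)=\operatorname{Var}\varphi(x+\sigma Z)$. Taking $x=-\psi$ in the lemma gives

$$
\operatorname{Var}\varphi(m-\psi+\sigma Z)\le e^{\lambda}\operatorname{Var}\varphi(\sigma Z).
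$$

Here we may take $\lambda=(1-\|m\|^2)/\sigma^2$, or $\lambda=7e^{-\pi^2\sigma^2/4}$ when $\sigma\ge2/\pi$.

Next,

$$
f(a-\psi)-f(-\psi)=\operatorname{Cov}\bigl(\varphi(m-\psi+\sigma Z),\,X_{a-m}(Z)-X_{-m}(Z)\bigr).
$$

Since $\mathbb EX_xX_{x'}=e^{\langle x,x'\rangle/\sigma^2}$,

$$
\mathbb E(X_{a-m}-X_{-m})^2=\sum_{k\ge1}\frac{\|(a-m)^{\otimes k}-(-m)^{\otimes k}\|^2}{k!\,\sigma^{2k}}\le\sum_{k\ge1}\frac{\bigl((1+\|m\|)^k-\|m\|^k\bigr)^2}{k!\,\sigma^{2k}}.
$$

The last series equals $\chi_0(\sigma,\|m\|)$ and increases with $\|m\|$. The function

$$
e^{(1-r^2)/\sigma^2}\chi_0(\sigma,r)=e^{2(1+r)/\sigma^2}-2e^{(1+r)/\sigma^2}+e^{1/\sigma^2}
$$

also increases with $r$. Cauchy–Schwarz now proves both upper bounds.

The scalar configuration $S=\{-\rho\}$, $a=1$, $\varphi(\sigma z)=X_{1+\rho}(z)-X_\rho(z)$ attains $\chi_0(\sigma,\rho)$.

For the parity bound take $S=\{\pm e_1\}$, $a=e_2$ and $\theta=e^{-\pi^2\sigma^2/2}$. Let

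$$
\varphi(y)=k(y_1)\bigl(e^{y_2/\sigma^2-1/(2\sigma^2)}-1\bigr),\qquad k(y)=1-4\theta(\cos\pi y-\theta).
$$

Then $\mathbb Ek(1+\sigma Z_1)=1+8\theta^2$ and $\mathbb Ek(\sigma Z_1)^2=1+8\theta^2(1-\theta^2)^2\le1+8\theta^2$. The ratio in (5) is therefore at least $(1+8\theta^2)(e^{1/\sigma^2}-1)$. ∎

### C. An attainable lower bound

*Proof of necessity in Theorem 1.* Let $c$ be valid. Fix $\sigma$, $\rho$, a configuration at level $\rho$ with $\operatorname{Var}\varphi(\sigma Z)=1$, and $\psi_0\in S$. Put $\Delta=f(a-\psi_0)-f(-\psi_0)$.

Use $\mu=1$, the constant multiplier $\sigma$, the constant batch size $b=T\to\infty$, and one fixed query. The differing item has value $a$. The common items take values in $S$, with mean tending to some $m$ of norm at most $\rho$.

Under both hypotheses $\hat\rho_t\to\|m\|$ in probability, uniformly in $t$. The average of $c(\sigma,\hat\rho_t)$ therefore tends in $L^1$ to $c(\sigma,\|m\|)\le c(\sigma,\rho)$. With probability tending to one, the filter allows $E=\lfloor(1-\eta)T/c(\sigma,\rho)\rfloor$ epochs.

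Consider $\sum_{t\le ET}\varphi(Y_t-b\psi_0)$. A common item with value $\psi$ contributes the constant $\varphi(\cdot+\psi-\psi_0)-\varphi$ once per epoch, whichever batch it enters. After these constants are subtracted, the statistic is a sum of independent terms. There are $E(T-1)$ copies of $\varphi(\sigma Z)$ and $E$ copies of $\varphi(x-\psi_0+\sigma Z)$, where $x=a$ under $P$ and $x=0$ under $Q$. The latter terms are integrable by Cauchy–Schwarz.

Center the statistic and divide it by $\sqrt{ET}$. The central limit theorem and the law of large numbers give unit-variance normal limits whose means differ by $\Delta\sqrt{(1-\eta)/c(\sigma,\rho)}$. Inequality (4) at $\varepsilon=0$ bounds the absolute value of this shift by $1+\eta$. Letting $\eta\to0$ gives $c(\sigma,\rho)\ge\Delta^2$. ∎

### D. Effect of reading the transcript

For a given number of steps, the limiting parameter $\mu$ is proportional to the square root of the charge. Table I evaluates Theorem 2 on this scale.

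**TABLE I.** The ratio $\sqrt{\chi^*(\sigma,\rho)/(e^{1/\sigma^2}-1)}$. The column $\rho=1$ is exact up to rounding and applies to a filter that ignores the releases. The other columns are upper bounds.

| $\sigma$ | $\rho=1$ | $\rho=0.1$ | $\rho=0$ |
|---|---|---|---|
| 1 | 4.98 | 1.50 | 1.35 |
| 1.25 | 2.92 | 1.16 | 1.08 |
| 1.5 | 2.16 | 1.07 | 1.014 |
| 2 | 1.58 | 1.03 | 1.0002 |

## VII. LIMITATIONS

The guarantee is asymptotic. Lemma 3 is proved by compactness, so the threshold $N$ is not explicit. Table I lists limiting constants and does not replace the finite certificates of [1] at $T=1000$. The proofs have not been machine-checked.

Theorem 1 characterizes filters that use the statistic (3). Other statistics could permit smaller charges. We have not determined $\chi^*$ in closed form for $\rho<1$, and our bounds are far from the Poisson constant when $\sigma$ is small. We make no empirical claim about the value of $\rho$ in particular training tasks.

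Reused permutations, exposed batch identities and replacement adjacency are outside the model.

## APPENDIX A
## A DIMENSION-FREE BOUND ON THE EXCHANGES

*Proof of Lemma 3.* Suppose that the claim fails for some $\eta'$ and every $K_0=1,2,\dots$, and take a counterexample for each $K_0$.

*Separation.* The attainable functions $\bar w$ form a convex set of mean-zero elements of Gaussian $L^2$. Separating it from a ball about the origin gives a function $\varphi$ such that $\varphi(\sigma Z)$ has mean zero and variance one, and

$$
\mathbb E[\varphi(\sigma Z)\bar w(Z)]\ge\sqrt{c(\sigma,\|m\|)+\eta'}
$$

for every admissible choice of the $\alpha_{ji}$.

Let $f(x)=\mathbb E[\varphi(\sigma Z)X_x(Z)]=\mathbb E\varphi(x+\sigma Z)$. Let $\nu$ be the empirical law of the family $(\psi_j)$, and let $O(\psi,\psi')$ be the oscillation of $x\mapsto f(x-\psi)-f(x-\psi')$ on the unit ball. Choose $\alpha_{ji}$ with masses $\pm K_0/2$ at the extreme values of this function for the pair $(\psi_j,\psi_i)$. This yields

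$$
\int\bigl(f(a-\psi)-f(-\psi)\bigr)d\nu-\frac{K_0}4\iint O\,d\nu\,d\nu\ge\sqrt{c(\sigma,\|m\|)+\eta'}. \tag{11}
$$

The first integral is bounded, so $\iint O\,d\nu\,d\nu\to0$ as $K_0\to\infty$.

*Compactness.* The Hermite expansion of $\varphi$ gives symmetric tensors $M_k$ with

$$
f(x)=\sum_{k\ge1}\frac{\langle M_k,x^{\otimes k}\rangle}{\sigma^k\sqrt{k!}},\qquad\sum_k\|M_k\|^2=1. \tag{12}
$$

The quadratic form $\mathcal Q(e)=\sum_k\|M_k(e,\cdot)\|^2$ has trace one. Cauchy–Schwarz gives $|\partial_ef(x)|^2\le K\mathcal Q(e)$ for $\|x\|\le2$, where $K$ depends only on $\sigma_-$.

Rotate so that $\mathcal Q$ is diagonal with decreasing eigenvalues. The $l$th eigenvalue is then at most $1/l$. Embed $\mathbb R^d$ in $\ell^2$, and let $f$ ignore the new coordinates. On the ball of radius 2,

$$
|f(x)-f(x')|^2\le K\sum_l(x_l-x'_l)^2/l .
$$

The square root of this sum metrizes the weak topology on that ball, which is compact.

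By the Arzelà–Ascoli and Prokhorov theorems, we may pass to a subsequence along which:

- $\sigma$ converges, and $\|m\|$ tends to a number $\rho$;
- $a$, $\nu$ and every $M_k$ converge weakly;
- $f$ converges uniformly on the ball of radius 2.

Keep the same letters for the limits. The limit $f$ has the form (12) with $\sum_k\|M_k\|^2\le1$. The barycenter of $\nu$ has norm at most $\rho$.

*The limit is a configuration.* The limiting function $O$ is weakly continuous and has integral zero. It therefore vanishes for all $\psi,\psi'$ in the support of $\nu$. By analyticity, $f(\cdot-\psi)-f(\cdot-\psi')$ is constant on all of $\ell^2$. Hence $\Delta=f(a-\psi)-f(-\psi)$ is constant on the support, and (11) gives $\Delta^2\ge c(\sigma,\rho)+\eta'$.

Take any $\rho'\in(\rho,1]$, or $\rho'=1$ if $\rho=1$. The barycenter lies in the closed convex hull of the support. Some finite subset $S$ of the support thus has a convex combination of norm at most $\rho'$.

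Restrict $f$ to the span of $S\cup\{a\}$. By (12), the restriction is the Gaussian smoothing of a function $\varphi$ with variance at most one, and this variance is positive because $\Delta\ne0$. Gaussian smoothing is injective, so $\varphi$ has almost everywhere constant increments along differences of points of $S$.

This is a configuration at level $\rho'$. Therefore

$$
c(\sigma,\rho)+\eta'\le\Delta^2\le\chi^*(\sigma,\rho')\le c(\sigma,\rho').
$$

Letting $\rho'\to\rho$ contradicts the continuity of $c$. ∎
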